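# Stationarity and long memory in infinite-order GLARMA models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether a Poisson GLARMA model with infinitely many coefficients can have long memory. For working residuals and coefficients $\gamma_j\approx cj^{d-1}$, we first determine when a stationary solution exists. There is none when $d>0$, although the coefficients are square summable for $d<1/2$. When $d=0$, there is one for every intercept if $-1<c<1$, and for no intercept if $c\le-1$ or $c>1$. For $c=1$ and nonnegative coefficients, existence depends on the intercept. We then show that fractional integration makes the counts die out almost surely, which rules out consistent variable selection. Finally, we prove that long memory does occur, with negative summable coefficients. For $-1<d<0$ the Hurst index of the counts is then at least $1+d/2$, with equality when the coefficients are small.

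## 1. Introduction

Time series of counts often have correlations that fade very slowly. Transaction counts are a standard example, see Quoreshi (2014). For real-valued data, such long memory is usually modeled by a moving average with coefficients of order $j^{d-1}$, $0<d<1/2$, following Granger and Joyeux (1980) and Hosking (1981).

This device has been carried over to several nonlinear models. Bollerslev and Mikkelsen (1996) used it for log-volatilities and Janus, Koopman and Lucas (2014) for score-driven models. Giraitis, Robinson and Surgailis (2000) constructed stationary linear ARCH processes whose coefficients are only square summable.

The stationarity theory of observation-driven count models is mostly about short memory. Davis, Dunsmuir and Streett (2003) proved uniform ergodicity of the first-order GLARMA model with working residuals. General results for recursions of finite order are given by Doukhan, Neumann and Truquet (2020) and Sim, Douc and Roueff (2021). For infinite order, Doukhan and Wintenberger (2008) require summable Lipschitz coefficients. Their theorem applies to the model below when $\sum_j|\gamma_j|<1/2$, by inequality (22). In the opposite direction, Grunwald, Hamza and Hyndman (1997) showed that nonnegative exponential smoothing models, which have a unit root, degenerate almost surely.

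We consider the model of Davis, Dunsmuir and Streett (2005) in the form used for variable selection by Gomtsyan, Lévy-Leduc, Ouadah and Sansonnet (2020). Given the past $\mathcal G_{t-1}$,
$$Y_t\mid\mathcal G_{t-1}\sim\mathcal P(\mu_t),\qquad \mu_t=\exp(W_t),\tag{1}$$
where
$$W_t=\boldsymbol\beta'x_t+Z_t,\qquad Z_t=\sum_{j\ge1}\gamma_jE_{t-j},\qquad E_t=\frac{Y_t}{\mu_t}-1,\tag{2}$$
and $x_t=(1,x_{t,1},\dots,x_{t,p})'$ is deterministic. Gomtsyan et al. allow infinitely many nonzero $\gamma_j$, while their theory concerns a single one. The working residuals $E_t$ are martingale differences, so one might expect square summability of $(\gamma_j)$ to be enough for stationarity. However, the conditional variance of $E_t$ is $e^{-W_t}$, which feeds $Z_t$ back into the noise.

Our aim is to find how slowly the $\gamma_j$ may decay and what memory the counts then have. To our knowledge, neither existence nor non-existence of a stationary solution was known for non-summable hyperbolic coefficients in this model. The answer is the reverse of the linear theory: coefficients with $d>0$ never give a stationary process, whereas negative coefficients with $-1<d<0$ give long memory.

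Section 2 states the results on stationarity, extinction and long memory. Section 3 applies them to two families of coefficients and lists what remains open. The proofs are in Section 4.

## 2. Main results

### 2.1. Framework

The *initialized process* is defined by (1) and (2) for $t\ge1$, with $E_t=0$ for $t\le0$ and $\mathcal G_t=\sigma(Y_1,\dots,Y_t)$. Except in Theorem 2, we take $p=0$ and write $\beta$ for the intercept.

A *stationary solution* is a strictly stationary sequence $(Y_t,W_t)_{t\in\mathbb Z}$ in $\mathbb N\times\mathbb R$ which satisfies (1) with $\mathcal G_t=\sigma(Y_s,W_{s+1}:s\le t)$, and (2) with an almost surely convergent series. No moment is required, and $W_t$ need not be a function of the past counts alone.

The coefficients are called *hyperbolic* if
$$\gamma_j=c\,j^{d-1}+O(j^{d-2}),\qquad c\ne0,\quad d<1.\tag{3}$$
Throughout, we write
$$U_t=Y_t/\mu_t=1+E_t,\qquad R_t=1/\mu_t,\qquad \Gamma_n=\gamma_1+\dots+\gamma_n,\qquad\Gamma_0=0.$$

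### 2.2. Stationarity results

**Theorem 1.** *Assume (3).*

1. *If $d<0$, or if $d=0$ and $-1<c<1$, there is a stationary solution for every $\beta$.*
2. *If $d>0$, or if $d=0$ and either $c\le-1$ or $c>1$, there is no stationary solution for any $\beta$.*
3. *If $d=0$ and $c=1$, let $\kappa=\lim_n(\Gamma_n-\log n)$. There is no stationary solution for $\beta<\kappa$. If all the $\gamma_j$ are nonnegative, there is one for every sufficiently large $\beta$.*

The threshold $|c|=1$ comes from a feedback loop. A nonzero count gives $U_t\ge e^{-W_t}$, so the negative part of $W_t$ governs the mean of $U_t\log U_t$. In turn, a residual of size $u$ moves the next $u$ values of $W$ by a total of about $|c|\,u\log u$. The loop therefore has gain $|c|$.

Theorem 1 follows from the five propositions below. The first three give existence and do not use (3). For the initialized process, put
$$\Lambda_n(k)=\frac1n\sum_{t=1}^n\mathbb E\big[U_t\log(1+U_t/k)\big].$$

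**Proposition 1.** *If $\gamma_j=O(1/j)$ and*
$$\lim_{k\to\infty}\ \sup_n\Lambda_n(k)=0,\tag{4}$$
*then there is a stationary solution with $\mathbb E|W_0|<\infty$.*

**Proposition 2.** *If $\limsup_j j|\gamma_j|<1$, then (4) holds for every $\beta$, whatever the signs of the $\gamma_j$.*

**Proposition 3.** *Suppose that $0\le\gamma_j\le K/j$ and $\Gamma_{j-1}\le\log j+K'$ for all $j\ge1$, where $K\ge1$. Then (4) holds for $\beta\ge1+K'+2\log(1+16K^2)$.*

The last two give non-existence. For positive coefficients the obstruction is the length of the runs of zeros. For negative ones it is a cascade of ever larger residuals, which prevents the series in (2) from converging.

**Proposition 4.** *Assume (3) with $d\ge0$. If $\limsup_k ke^{\beta-\Gamma_k}<1$, there is no stationary solution.*

**Proposition 5.** *Assume (3) with $d>0$ and $c<0$, or with $d=0$ and $c\le-1$. Then there is no stationary solution.*

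### 2.3. Extinction and variable selection

We say that the counts *die out* if $Y_t=0$ for all large $t$.

**Theorem 2.** *Consider the initialized process with bounded covariates. Suppose that $\gamma_j=g_j+r_j$, where $(g_j)$ is nonnegative and nonincreasing, and $|r_j|\le\rho_j$ for a nonincreasing summable sequence $(\rho_j)$. The counts die out with probability one if*
$$\sum_{n}e^{-\Gamma_n}<\infty,\tag{5}$$
*and with probability zero otherwise. Under (5), the laws of $(Y_t)_{t\ge1}$ for different values of $\boldsymbol\beta$ are mutually absolutely continuous.*

Limits in probability agree under equivalent laws. Hence, under (5), no procedure can consistently estimate $\boldsymbol\beta$ or recover its support, even when the $\gamma_j$ are known. The theorem covers (3) with $c>0$, in which case (5) holds exactly when $d>0$, or $d=0$ and $c>1$.

### 2.4. Long memory results

Let $S_n=Y_1+\dots+Y_n$. The counts have Hurst index $H$ if $\operatorname{Var}S_n=n^{2H+o(1)}$.

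**Theorem 3.** *Assume (3) with $-1<d<0$ and $\gamma_j<0$ for all $j$. In every stationary solution, $Y_0$ has moments of all orders and*
$$\mathbb P(U_0\ge x)=x^{-1+o(1)},\qquad \mathbb P(S_n=0)=n^{d+o(1)},\qquad \operatorname{Var}S_n\ge n^{2+d-o(1)}.$$
*In particular, the autocovariances of the counts are not summable. If moreover $\sum_j|\gamma_j|<1/2$, then $\operatorname{Var}S_n=O(n^{2+d})$, so that $H=1+d/2$.*

Every Hurst index in $(1/2,1)$ is thus attained by a GLARMA model with summable coefficients. Heavy-tailed durations are a known source of long memory, see Daley (1999) and Parke (1999). Here the model has no heavy-tailed input, and the long runs of zeros are created by the division by $\mu_t$ in (2).

## 3. Examples

### 3.1. Fractional coefficients

Let
$$1+\sum_{j\ge1}\gamma_jz^j=(1-z)^{-d}\,\theta(z)/\phi(z),\qquad 0<|d|<1,$$
where $\phi$ and $\theta$ are real polynomials with constant term 1 and no zero in the closed unit disc. These ARFIMA coefficients satisfy (3), and $c$ has the sign of $d$.

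For every $d>0$, however small, there is no stationary solution and the initialized counts die out almost surely. For $d<0$ a stationary solution exists. If in addition $\phi=\theta=1$, all the $\gamma_j$ are negative, and Theorem 3 shows that fractional *differencing* of the residuals gives the counts long memory.

### 3.2. Harmonic coefficients

For $\gamma_j=c/j$ we obtain the following picture. At $c=1$, $\kappa=0.577\ldots$ is Euler's constant and Proposition 3 applies with $K=1$ and $K'=\kappa$.

| Value of $c$ | Stationary solution |
|---|---|
| $c\le-1$ | for no $\beta$ |
| $-1<c<1$ | for every $\beta$ |
| $c=1$ | for no $\beta<\kappa$, and for every $\beta\ge7.25$ |
| $c>1$ | for no $\beta$; the initialized counts die out |

Within the class (3), existence is left undecided only at $(d,c)=(0,1)$. There we do not identify the exact set of admissible intercepts, and our existence proof needs nonnegative coefficients. We do not address uniqueness, and we do not know whether the upper bound on the variance in Theorem 3 holds without the smallness condition.

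## 4. Proofs

### 4.1. Preliminary computations

Given $\mathcal G_{t-1}$, the variable $U_t$ has mean 1 and variance $R_t$. In particular $\mathbb E|E_t|\le2$. Since $Y_t$ is an integer,
$$U_t=0\quad\text{or}\quad U_t\ge R_t.\tag{6}$$
The Poisson identity $\mathbb E[Yf(Y)]=\mu\,\mathbb Ef(Y+1)$ and Jensen's inequality give
$$\mathbb E\Big[U_t\log\Big(1+\frac{U_t}k\Big)\Big|\mathcal G_{t-1}\Big]=\mathbb E\Big[\log\Big(1+\frac{U_t+R_t}k\Big)\Big|\mathcal G_{t-1}\Big]\le\log\Big(1+\frac{1+R_t}k\Big).\tag{7}$$

For $k\ge0$, let $Z_t(k)=\sum_{j\ge1}\gamma_{k+j}E_{t-j}$ be the contribution to $Z_{t+k}$ of the times before $t$. It is $\mathcal G_{t-1}$-measurable, $Z_t(0)=Z_t$, and
$$Z_t(k)=Z_{t-m}(k+m)+\sum_{j=1}^m\gamma_{k+j}E_{t-j}.\tag{8}$$
A zero count has residual $-1$, so
$$\mathbb P(Y_t=\dots=Y_{t+n-1}=0\mid\mathcal G_{t-1})=\exp\Big(-\sum_{k=0}^{n-1}e^{\boldsymbol\beta'x_{t+k}-\Gamma_k+Z_t(k)}\Big).\tag{9}$$

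For the initialized process, let $\tau$ be uniform on $\{1,\dots,n\}$ and independent of the process. For $f\ge0$ and $j\ge1$,
$$\mathbb E[f(Y_{\tau-j},W_{\tau-j});\tau>j]\le\mathbb Ef(Y_\tau,W_\tau).\tag{10}$$
Put
$$T_k=\sum_{j\ge k}\gamma_jE_{\tau-j},\qquad\Theta_n(k)=\mathbb E[U_\tau\min(1,U_\tau/k)].$$
Note that $\Theta_n(k)\le\min(1,2\Lambda_n(k))$.

The next two lemmas use the classical truncation behind the $L\log L$ condition for martingale differences, see Elton (1981). Write
$$D_{s,j}=U_s\mathbf 1_{\{U_s\le j\}}-\mathbb E[U_s\mathbf 1_{\{U_s\le j\}}\mid\mathcal G_{s-1}].$$

**Lemma 1.** *If $|\gamma_j|\le\rho/(j+1)$ for $j\ge k$, then*
$$\mathbb ET_k^-=\tfrac12\mathbb E|T_k|\le\rho\Lambda_n(k)+\rho\,\Theta_n(k)^{1/2}.$$

*Proof.* The equality holds because $\mathbb ET_k=0$. Given $\tau$, the variables $D_{\tau-j,j}$, $j<\tau$, are orthogonal. By (10),
$$\mathbb E\Big(\sum_{k\le j<\tau}\gamma_jD_{\tau-j,j}\Big)^2\le\rho^2\,\mathbb E\Big[U_\tau^2\sum_{j\ge\max(k,U_\tau)}\frac1{(j+1)^2}\Big]\le\rho^2\Theta_n(k).$$
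Moreover $\mathbb E|E_s-D_{s,j}|\le2\mathbb E[U_s;U_s>j]$. The rest of $T_k$ thus has $L^1$ norm at most
$$2\rho\,\mathbb E\Big[U_\tau\sum_{k\le j<U_\tau}\frac1{j+1}\Big]\le2\rho\Lambda_n(k).\qquad\square$$

**Lemma 2.** *Let $(Y_t,W_t)_{t\in\mathbb Z}$ be stationary and satisfy (1), and let $w_j=O(1/j)$. Then the series*
$$\sum_{j\ge1}w_j\big(E_{-j}+\mathbb E[U_{-j}\mathbf 1_{\{U_{-j}>j\}}\mid\mathcal G_{-j-1}]\big)$$
*converges almost surely.*

*Proof.* The term in parentheses equals $D_{-j,j}+U_{-j}\mathbf 1_{\{U_{-j}>j\}}$. Since $\mathbb EU_0=1$, the second summand vanishes for large $j$ by the Borel–Cantelli lemma. Next,
$$\sum_jj^{-2}\mathbb ED_{-j,j}^2\le\sum_jj^{-2}\mathbb E[U_0^2;U_0\le j]\le2.$$
For fixed $m$, the sums $\sum_{j=l}^mw_jD_{-j,j}$ form a martingale as $l$ decreases. Doob's inequality gives
$$\mathbb E\max_{k\le l\le l'\le m}\Big|\sum_{j=l}^{l'}w_jD_{-j,j}\Big|^2\le16\sum_{j\ge k}w_j^2\,\mathbb ED_{-j,j}^2 .$$
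Letting $m\to\infty$ and then $k\to\infty$ shows that the partial sums are almost surely Cauchy. $\square$

**Lemma 3.** *Assume (3) with $d\ge0$. In any stationary solution, almost surely, $Z_0(k)\to0$ as $k\to\infty$, and*
$$\sum_{j\ge1}\frac1j\mathbf 1_{\{R_{-j}>j\}}<\infty.\tag{11}$$

*Proof.* The sum $\sum_jj^{d-2}|E_{-j}|$ has finite mean. Hence $\sum_jj^{d-1}E_{-j}$ converges, and the remainder in (3) contributes $o(1)$ to $Z_0(k)$ by dominated convergence. The main part of $Z_0(k)$ is
$$c\sum_j\Big(\frac j{k+j}\Big)^{1-d}j^{d-1}E_{-j}.$$
The weights $(j/(k+j))^{1-d}$ lie in $[0,1]$ and are monotone in $j$. By summation by parts, the tails of this series are small uniformly in $k$. Each term tends to 0 as $k\to\infty$, so $Z_0(k)\to0$.

By Abel's test with the weights $j^{-d}$, the series $\sum_jE_{-j}/j$ converges. Lemma 2 then shows that
$$\sum_j\frac1j\,\mathbb E[U_{-j}\mathbf 1_{\{U_{-j}>j\}}\mid\mathcal G_{-j-1}]<\infty.$$
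By (6), the conditional expectation equals 1 when $R_{-j}>j$. $\square$

### 4.2. Proofs of Propositions 1, 2 and 3

#### 4.2.1. Proof of Proposition 1

We use Krylov–Bogolyubov averaging. Extend the initialized process by $(Y_s,W_s)=(1,0)$ for $s\le0$, which agrees with $E_s=0$. Let $P_n$ be the law of $(Y_{\tau+t},W_{\tau+t})_{t\in\mathbb Z}$. By Lemma 1 and (4),
$$\lim_{k\to\infty}\sup_n\mathbb E|T_k|=0.\tag{12}$$
In particular $\sup_n\mathbb E|W_\tau|<\infty$, so the laws of $(Y_\tau,W_\tau)$ are tight by (1). A shift by $t$ changes $P_n$ by at most $|t|/n$ in total variation. Hence $(P_n)$ is tight for the product topology, and any subsequential limit $P$ is stationary.

Let $f$ be a bounded continuous function of finitely many of the pairs $(Y_s,W_{s+1})$, $s<0$, and let $y\in\mathbb N$. The bounded continuous function
$$f\cdot\big(\mathbf 1_{\{Y_0=y\}}-e^{-\mu_0}\mu_0^y/y!\big)$$
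has mean zero under every $P_n$, and hence under $P$. This gives (1).

The function $|W_0-\beta-\sum_{j<k}\gamma_jE_{-j}|$ is continuous and nonnegative, and its mean under $P_n$ is $\mathbb E|T_k|$. By (12) and the portmanteau theorem, $\sum_j\gamma_jE_{-j}$ converges to $W_0-\beta$ in $L^1(P)$. In the same way, $U_0\log(1+U_0)$ is $P$-integrable. Therefore $\sum_j|\gamma_j|\,\mathbb E[U_0;U_0>j]<\infty$ under $P$, and Lemma 2 shows that the convergence is also almost sure. $\square$

#### 4.2.2. Proof of Proposition 2

Choose $\rho<1$ and $k_0$ such that $|\gamma_j|\le\rho/(j+1)$ for $j\ge k_0$. Put $\Sigma_k=\sum_{j<k}|\gamma_jE_{\tau-j}|$. For $b\ge0$,
$$R_\tau\le e^{b-\beta}\exp\big((\Sigma_k-b)^++T_k^-\big).$$
By (7) and Lemma 1, for all $k\ge k_0$ and $l\ge1$,
$$\Lambda_n(l)\le\log\Big(1+\frac{1+e^{b-\beta}}l\Big)+\mathbb E(\Sigma_k-b)^++\rho\Lambda_n(k)+\rho\,\Theta_n(k)^{1/2}.\tag{13}$$
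All the terms are finite, by (7) and the integrability of $Z_\tau$.

First take $l=k=k_0$ and $b=0$. Since $\Theta_n\le1$ and $\mathbb E\Sigma_k\le2\sum_{j<k}|\gamma_j|$, we get $\sup_n\Lambda_n(k_0)<\infty$. Thus $U_\tau$ is uniformly integrable as $n$ varies. It follows that $\sup_n\Theta_n(k)\to0$ as $k\to\infty$ and, by (10), that $\Sigma_k$ is uniformly integrable for each $k$.

Now let $\lambda=\lim_k\sup_n\Lambda_n(k)$, a finite decreasing limit. Take the supremum over $n$ in (13), and let $l$, then $b$, then $k$ tend to infinity. We obtain $\lambda\le\rho\lambda$, so $\lambda=0$. $\square$

#### 4.2.3. Proof of Proposition 3

Put $\varepsilon=e^{1+K'-\beta}$ and $m=\mathbb ER_\tau^{1/2}$, which is finite because $R_t\le e^{\Gamma_{t-1}-\beta}$. The residuals are at least $-1$, so $\log R_\tau\le-\beta+\Gamma_{k-1}-T_k$ for every $k\ge1$. Hence $R_\tau>\varepsilon k$ implies $T_k<-1$.

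Split $T_k$ according to the predictable events $\{R_{\tau-j}\le j\}$ and $\{R_{\tau-j}>j\}$. Apply Chebyshev's inequality to the first part, and the bound $E_s\ge-1$ with Markov's inequality to the second. By (10),
$$\mathbb P(R_\tau>\varepsilon k)\le4\sum_{j\ge k}\gamma_j^2\,\mathbb E[R_\tau;R_\tau\le j]+2\sum_{j\ge k}\gamma_j\mathbb P(R_\tau>j)\le4K^2\sum_{j\ge k}\frac{\mathbb E\min(R_\tau,j)}{j^2}.$$
Multiply by $k^{-1/2}$ and sum over $k$, using
$$\sum_{1\le k<x}k^{-1/2}\ge2\sqrt x-2,\qquad\sum_{k\le j}k^{-1/2}\le2\sqrt j,\qquad\sum_jj^{-3/2}\min(x,j)\le4\sqrt x .$$
This gives $2\varepsilon^{-1/2}m-2\le32K^2m$. The assumption on $\beta$ means that $\varepsilon^{-1/2}\ge1+16K^2$, so $m\le1$. Finally, (7) and $\log(1+x)\le\sqrt x$ yield $\Lambda_n(k)\le2k^{-1/2}$ for all $n$. $\square$

### 4.3. Proofs of Propositions 4 and 5

#### 4.3.1. Proof of Proposition 4

Suppose that a stationary solution exists. As in Kac's lemma, the events $\{Y_{-n-1}>0,\ Y_{-n}=\dots=Y_{-1}=0\}$, $n\ge1$, are disjoint. By stationarity,
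$$\mathbb E\Big[\mathbf 1_{\{Y_{-1}>0\}}\sum_{n\ge1}\mathbb P(Y_0=\dots=Y_{n-1}=0\mid\mathcal G_{-1})\Big]\le1.$$
By Lemma 3, almost surely $e^{\beta-\Gamma_k+Z_0(k)}\le1/k$ for large $k$. By (9), the $n$th conditional probability is then at least a positive random constant times $1/n$. The inner sum is almost surely infinite, which contradicts $\mathbb P(Y_{-1}>0)>0$. $\square$

#### 4.3.2. Proof of Proposition 5

Suppose that a stationary solution exists. We shall follow successive generations of times at which the intensity is very small, and show that each generation contributes at least a fixed amount to (11).

Put $a_j=-\gamma_j$. There are $K\ge1$ and an integer $j_0\ge1$ such that
$$|a_j|\le Kj^{d-1}\ \ (j\ge1),\qquad a_j\ge\max\Big(\frac{j^{d-1}}K,\ \frac{1-K/j}{j}\Big)\ \ (j>j_0).\tag{14}$$
For $m>j_0$ and $k\ge0$, the inequality $(k+m)/(k+j)\le m/j$, valid for $j\le m$, gives
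$$\sum_{j=1}^m|a_{k+j}|\le K^2(1+\log m)\,ma_{k+m}.\tag{15}$$
Also, $ma_{k+m}\ge1/(2K)$ if $k\le m$.

Write $V_t(k)=-\beta-Z_t(k)$ and $V_t=V_t(0)=\log R_t$. By Lemma 3, we can fix $b>0$ such that $\mathbb P(\sup_k|V_0(k)|\le b)>0$.

Call a process $(X_t)$ *$(\ell,L)$-admissible* if $X_t$ is a fixed nonnegative measurable function of $(Y_{t-j},W_{t-j+1})_{j\ge1}$ and if, on $\{X_t\ne0\}$,
$$\ell\le X_t\le V_t\qquad\text{and}\qquad-b\le V_t(k)\le L\quad\text{for all }k\ge0.$$
Such a process is stationary and predictable. Write $\overline X_n=n^{-1}\sum_{t=1}^nX_t$. The following lemma passes from one generation to the next with almost no loss of mass.

**Lemma 4.** *There is $\ell_*$, depending only on $K$, $j_0$ and $b$, with the following property. Let $L\ge\ell\ge\ell_*$ and let $X$ be $(\ell,L)$-admissible. Then there is an $(e^{\sqrt\ell},e^{2L})$-admissible process $X'$ such that $\mathbb EX_0'\le\mathbb EX_0$ and, for every event $G$ and every $n\ge1$,*
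$$\mathbb E[\overline{X'}_n;G]\ge\mathbb E[\overline X_n;G]-5\ell^{-1/3}\,\mathbb EX_0-3e^Ln^{-1/2}.\tag{16}$$

*Proof.* Throughout, $\ell$ is taken large enough. Put $\varepsilon=\ell^{-1/3}$ and
$$J(x)=\{j\in\mathbb N:\ell\le j\le e^{(1-\varepsilon)x}\},\qquad h(x)=\sum_{j\in J(x)}\frac1j.$$
Then $(1-2\varepsilon)x\le h(x)\le x$ for $x=0$ and for $x\ge\ell$. Define
$$\widetilde X_t=\sum_{j\ge1}\frac{U_{t-j}}j\mathbf 1_{\{j\in J(X_{t-j})\}},\qquad B_t=\Big\{\sup_kV_t(k)\le e^{2L},\ \sum_{i=1}^{j_0}U_{t-i}\le\ell\Big\},$$
and $X_t'=(1-2\varepsilon)\widetilde X_t\mathbf 1_{B_t}$. Only indices $j\le e^L$ contribute to $\widetilde X_t$. By predictability and stationarity,
$$\mathbb EX_0'\le\mathbb E\widetilde X_0=\mathbb Eh(X_0)\le\mathbb EX_0.$$

*Admissibility.* Suppose that $X_t'\ne0$. Let $m$ be the largest index of a nonzero term of $\widetilde X_t$, and let $x=X_{t-m}$. Then $m\ge\ell>j_0$, $x\ge\ell$ and $\log m\le(1-\varepsilon)x$. By (6),
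$$U_{t-m}\ge e^x\ge me^{\varepsilon x}.\tag{17}$$
In particular $X_t'\ge(1-2\varepsilon)e^{\varepsilon\ell}\ge e^{\sqrt\ell}$.

We now apply (8), in which $V_{t-m}(k+m)\ge-b$. On $B_t$, the sum $\sum_{j\le j_0}a_{k+j}U_{t-j}$ is nonnegative if $k\ge j_0$, and is at least $-K\ell\ge-2K^2x\,ma_{k+m}$ otherwise. Together with (15), this gives
$$V_t(k)\ge-b+\sum_{j_0<j\le m}a_{k+j}U_{t-j}-4K^2x\,ma_{k+m}.$$
All the terms of the sum are nonnegative. Moreover,
$$\varepsilon e^{\varepsilon x}\ge x^{-1/3}\exp(x^{2/3})\ge4K^2x+2Kb.$$
By (17), the term $j=m$ is therefore enough to give $V_t(k)\ge-b$ for all $k$. For $k=0$ we also use $b\le2Kb\,ma_m$ and (14), and obtain
$$V_t\ge(1-\varepsilon)\sum_{j_0<j\le m}a_jU_{t-j}\ge(1-\varepsilon)(1-K/\ell)\widetilde X_t\ge X_t'.$$
The upper bound on $V_t(k)$ is part of $B_t$. Hence $X'$ is admissible.

*Loss outside $B_t$.* On the $\mathcal G_{t-j-1}$-measurable event $\{j\in J(X_{t-j})\}$, we have $j_0<j\le e^L$ and $R_{t-j}\le e^L$, and (8) gives
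$$\sup_kV_t(k)\le L+K\sum_{i=1}^j(1+U_{t-i}).$$
Given $\mathcal G_{t-j-1}$, the product $U_{t-j}U_{t-i}$ has mean 1 for $i<j$ and mean $1+R_{t-j}$ for $i=j$. On the same event, Markov's inequality thus yields
$$\mathbb E[U_{t-j}\mathbf 1_{B_t^c}\mid\mathcal G_{t-j-1}]\le(L+3Ke^L)e^{-2L}+j_0/\ell\le\varepsilon.$$
Summing over $j$, we get
$$\mathbb E[\widetilde X_t;B_t^c]\le\varepsilon\,\mathbb EX_0.\tag{18}$$

*Time averages.* We have
$$\frac1n\sum_{t=1}^n\widetilde X_t=\sum_{j\le e^L}\frac1j\cdot\frac1n\sum_{s=1-j}^{n-j}U_s\mathbf 1_{\{j\in J(X_s)\}}.$$
Changing the inner range to $1\le s\le n$ alters the inner average by at most $2j/n$ in $L^1$. Replacing $U_s$ by 1 then alters it by at most $(e^L/n)^{1/2}$, because the $E_s\mathbf 1_{\{j\in J(X_s)\}}$ are martingale differences with variance at most $e^L$. Hence
$$\mathbb E\Big|\frac1n\sum_{t=1}^n\big(\widetilde X_t-h(X_t)\big)\Big|\le\frac{2e^L}n+\frac{(1+L)e^{L/2}}{\sqrt n}\le\frac{3e^L}{\sqrt n}.$$
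Combining this with (18) and $(1-2\varepsilon)h(X_t)\ge(1-4\varepsilon)X_t$ proves (16). $\square$

*Proof of Proposition 5.* We proceed in three steps.

*The initial generation.* Let $\ell_0$ be large and $L_0=\ell_0^2$. Set $X_t^{(0)}=\ell_0$ if $V_t\ge\ell_0$ and $-b\le V_t(k)\le L_0$ for all $k$, and set $X_t^{(0)}=0$ otherwise. This process is $(\ell_0,L_0)$-admissible. We claim that $\nu=\mathbb EX_0^{(0)}$ is positive.

Put $m=j_0+1$ and $u=\ell_0^{3/2}$. On the event $\{\sup_k|V_0(k)|\le b\}$, the possible values of $U_0$ are spaced by $R_0\le e^b$. So, with positive probability, this event occurs together with $u\le U_0\le u+e^b$ and $Y_1=\dots=Y_{m-1}=0$. In that case (8) reads
$$V_m(k)=V_0(k+m)+a_{k+m}U_0-\sum_{j=1}^ma_{k+j}.$$
For large $\ell_0$, (14) and (15) give $-b\le V_m(k)\le2Ku\le L_0$ and $V_m\ge a_mu/2\ge\ell_0$. This proves the claim.

*Iteration.* Let $\ell_{r+1}=e^{\sqrt{\ell_r}}$ and $L_{r+1}=e^{2L_r}$. Fix $\ell_0\ge\max(\ell_*,6)$ so large that $\nu>0$, the sequence $(\ell_r)$ increases, $5\sum_r\ell_r^{-1/3}\le1/4$ and $\ell_1\ge L_0^3$. Then $\ell_{r+1}\ge L_r^3$ for all $r$, by induction, since this inequality implies
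$$\ell_{r+2}\ge\exp(L_r^{3/2})\ge e^{6L_r}=L_{r+1}^3.$$
Lemma 4 provides $(\ell_r,L_r)$-admissible processes $X^{(r)}$ with mean at most $\nu$.

From now on $r\to\infty$, and we write $X=X^{(r)}$ and $n=\lceil e^{4L_{r-1}}\rceil$. Then $\log n=o(\ell_r)$ and $\sum_{i<r}e^{L_i}n^{-1/2}\to0$. Adding the inequalities (16) and using $X^{(0)}_t\le\ell_0$, we obtain, uniformly over events $G$,
$$\mathbb E[\overline X_n;G]\ge\tfrac34\nu-\ell_0\,\mathbb P(G^c)-o(1).\tag{19}$$

*The contradiction.* Put
$$F_t=\sum_{j>n}\frac1j\mathbf 1_{\{V_{t-j}>\log j\}},\qquad I_t=\mathbf 1_{\{F_t>\nu/10\}},\qquad Q_s=\sum_{n<j<e^{X_s}}\frac{1-I_{s+j}}j.$$
By stationarity and admissibility,
$$\mathbb EQ_s=\mathbb E\Big[(1-I_0)\sum_{j>n}\frac1j\mathbf 1_{\{X_{-j}>\log j\}}\Big]\le\mathbb E[(1-I_0)F_0]\le\frac\nu{10}.\tag{20}$$
Let $G$ be the event that $I_1+\dots+I_m\le m/4$ for all $m\ge1$. The maximal ergodic inequality gives $\mathbb P(G^c)\le4\,\mathbb EI_0$, and this tends to 0 by (11).

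On $G$, for $1\le s\le n$ and $m>n$, we have $\sum_{n<j\le m}I_{s+j}\le m/2$. If $X_s\ne0$, summation by parts then gives
$$\sum_{n<j<e^{X_s}}\frac{I_{s+j}}j\le\frac{1+X_s}2,\qquad\text{whereas}\qquad\sum_{n<j<e^{X_s}}\frac1j\ge X_s-\log(n+1).$$
Since $X_s\ge\ell_r$ and $\log n=o(\ell_r)$, it follows that $Q_s\ge X_s/3$ for large $r$. This also holds when $X_s=0$. Averaging over $1\le s\le n$ and using (19), we get
$$\mathbb EQ_0\ge\tfrac13\,\mathbb E[\overline X_n;G]\ge\frac\nu4-o(1),$$
which contradicts (20). $\square$

### 4.4. Proofs of Theorems 1, 2 and 3

#### 4.4.1. Proof of Theorem 1

Part 1 follows from Propositions 1 and 2. In part 2, the case $c<0$ is Proposition 5. If $c>0$, then $ke^{-\Gamma_k}\to0$ and Proposition 4 applies. In part 3 we have $ke^{\beta-\Gamma_k}\to e^{\beta-\kappa}$, so Proposition 4 gives the first assertion. Propositions 1 and 3 give the second. $\square$

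#### 4.4.2. Proof of Theorem 2

Along a fixed sequence of counts with finitely many nonzero terms,
$$W_t+\Gamma_{t-1}=\boldsymbol\beta'x_t+\sum_{s=1}^{t-1}\gamma_{t-s}U_s$$
is bounded. The probability $\prod_te^{-\mu_t}\mu_t^{Y_t}/Y_t!$ of this sequence is thus positive if (5) holds, and zero otherwise. There are countably many such sequences. This settles the case where (5) fails. It also gives the equivalence of the laws, once we know that extinction is almost sure under (5).

Assume (5). The martingale $M_t=E_1+\dots+E_t$, with $M_0=0$, has increments at least $-1$. When it is stopped on first passing below a given level, it is bounded below and therefore converges. Hence $M_t$ converges almost surely on $\{\inf_tM_t>-\infty\}$. On this event $E_t\to0$, and summation by parts gives
$$|Z_t|\le2g_1\sup_s|M_s|+\sup_s|E_s|\sum_j\rho_j .$$
Then $\mu_t$ is bounded, and the conditional Borel–Cantelli lemma shows that $Y_t=0$, that is $E_t=-1$, infinitely often. This is incompatible with $E_t\to0$, so $\inf_tM_t=-\infty$ almost surely.

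There are thus infinitely many $t$ such that $M_{t-1}=\min_{0\le s<t}M_s$. At such a time, for all $m\ge1$,
$$\sum_{j=1}^mE_{t-j}\le0\qquad\text{and}\qquad\sum_{j=1}^m|E_{t-j}|\le2m,$$
the second inequality following from $|E_s|\le E_s+2$. As $(g_j)$ and $(\rho_j)$ are nonnegative and nonincreasing, summation by parts gives $Z_t(k)\le2\sum_j\rho_j$ for all $k$.

By (9) and (5), at each of these times the conditional probability of extinction given $\mathcal G_{t-1}$ exceeds a fixed positive constant. By Lévy's zero–one law, this conditional probability converges to the indicator of extinction, which must then equal 1. $\square$

#### 4.4.3. Proof of Theorem 3

Put $a_j=-\gamma_j$, $A=\sum_ja_j$ and $\bar\mu=e^{\beta+A}$. Choose $K$ such that $K^{-1}j^{d-1}\le a_j\le Kj^{d-1}$ for all $j$. We have
$$\mu_t=\bar\mu\exp\Big(-\sum_ja_jU_{t-j}\Big)\le\bar\mu,$$
so $Y_0$ has moments of all orders. For $k\ge1$, let $v_k=\sum_{i\ge0}a_{k+i}U_{-i}$. Then $v_k\ge a_kU_0$, and $v_k\to0$ almost surely by dominated convergence. On $\{S_{k-1}=0\}$ we have $\mu_k=\bar\mu e^{-v_k}$, so that
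$$\mathbb P(S_n=0\mid\mathcal G_0)=\exp\Big(-\bar\mu\sum_{k=1}^ne^{-v_k}\Big).\tag{21}$$

*Tail of the residuals.* Let $\psi(x)=\mathbb P(U_0\ge x)$, which is positive and at most $1/x$. Fix $\eta\in(0,1)$. Since $a_j/a_{j+1}\to1$, there is a deterministic $k_0$ such that $v_k\le(1+\eta)v_{k+1}$ for $k\ge k_0$.

Let $x$ be large and $y=\log(\bar\mu x)$. On $\{U_0\ge x^\eta\}$ we have $v_k\ge y$ for $k\le k_0$. The first index $k^*\ge1$ with $v_{k^*+1}<y$ is $\mathcal G_0$-measurable, and on this event it satisfies $k^*\ge k_0$ and $v_{k^*}\le(1+\eta)y$. By (21), still on this event,
$$\mathbb P(S_{k^*}>0\mid\mathcal G_0)\ge1-\exp(-\bar\mu^{-\eta}x^{-1-\eta})\ge x^{-1-2\eta}.$$
If the first nonzero count after time 0 occurs at a time $k\le k^*$, then $U_k\ge e^{v_k}/\bar\mu\ge x$ by (6). By stationarity,
$$x^{-1-2\eta}\psi(x^\eta)\le\sum_{k\ge1}\mathbb P\big(U_{-k}\ge x^\eta,\ Y_{-k+1}=\dots=Y_{-1}=0,\ U_0\ge x\big)\le\psi(x),$$
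because the events in the sum are disjoint. This holds for all $x$ above some $x_0>1$. Iterating until the argument falls below $x_0$ gives
$$\psi(x)\ge\psi(x_0)\,x^{-(1+2\eta)/(1-\eta)}.$$
As $\eta$ is arbitrary, $\psi(x)=x^{-1+o(1)}$.

*Runs of zeros.* On $\{U_0\ge n^{1-d+\eta}\}$ we have $v_k\ge n^\eta/(4K)$ for all $k\le2n$. For large $n$, (21) shows that $S_{2n}=0$ then has conditional probability at least $1/2$. The events
$$\{Y_{-s}>0,\ Y_{-s+1}=\dots=Y_{-s+2n}=0\},\qquad0\le s<n,$$
are disjoint, and each implies $S_n=0$. Hence
$$\mathbb P(S_n=0)\ge\frac n2\,\psi(n^{1-d+\eta})=n^{d-\eta+o(1)}.$$
Conversely,
$$\max_{n/2\le k\le n}v_k\le K\sum_{i\ge0}(n/2+i)^{d-1}U_{-i},$$
and the right side has mean $O(n^d)$. Markov's inequality and (21) give $\mathbb P(S_n=0)\le O(n^d)+e^{-n\bar\mu/(2e)}$. Thus $\mathbb P(S_n=0)=n^{d+o(1)}$, and
$$\operatorname{Var}S_n\ge(n\,\mathbb EY_0)^2\,\mathbb P(S_n=0)=n^{2+d+o(1)}.$$

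*Upper bound on the variance.* Assume $A<1/2$. We use a coupling of the kind found in Doukhan and Wintenberger (2008). If $N$ is a unit-rate Poisson process and $\mu\le\mu'$, then
$$\mathbb E\Big|\frac{N(\mu)}\mu-\frac{N(\mu')}{\mu'}\Big|\le\mu\Big(\frac1\mu-\frac1{\mu'}\Big)+\frac{\mu'-\mu}{\mu'}\le2\,|\log\mu-\log\mu'|.\tag{22}$$
Take two independent copies of the past $(Y_s,W_{s+1})_{s\le0}$. Continue them by $Y_t=N_t(\mu_t)$ and $Y_t'=N_t(\mu_t')$ for $t\ge1$, where the $N_t$ are independent unit-rate Poisson processes, independent of both pasts. Each copy has the law of the given solution, and $\mu_t'$ is independent of $\mu_1$.

By (22), $\delta_t=\mathbb E|W_t-W_t'|$ satisfies
$$\delta_t\le2\sum_{j<t}a_j\delta_{t-j}+2\sum_{j\ge t}a_j .$$
Summing over $t\le n$ gives $(1-2A)\sum_{t\le n}\delta_t=O(n^{1+d})$. Since
$$|\operatorname{Cov}(\mu_1,\mu_t)|=\big|\mathbb E[\mu_1(\mu_t-\mu_t')]\big|\le\bar\mu^2\delta_t,$$
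we obtain $\operatorname{Var}(\mu_1+\dots+\mu_n)=O(n^{2+d})$. Finally, $S_n-(\mu_1+\dots+\mu_n)$ is a martingale with variance at most $n\bar\mu$. Hence $\operatorname{Var}S_n=O(n^{2+d})$. $\square$

## References

- Bollerslev, T. and Mikkelsen, H. O. (1996). Modeling and pricing long memory in stock market volatility. *J. Econometrics* 73.
- Daley, D. J. (1999). The Hurst index of long-range dependent renewal processes. *Ann. Probab.* 27.
- Davis, R. A., Dunsmuir, W. T. M. and Streett, S. B. (2003). Observation-driven models for Poisson counts. *Biometrika* 90.
- Davis, R. A., Dunsmuir, W. T. M. and Streett, S. B. (2005). Maximum likelihood estimation for an observation driven model for Poisson counts. *Methodol. Comput. Appl. Probab.* 7.
- Doukhan, P., Neumann, M. H. and Truquet, L. (2020). Stationarity and ergodic properties for some observation-driven models in random environments. arXiv:2007.07623.
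- Doukhan, P. and Wintenberger, O. (2008). Weakly dependent chains with infinite memory. *Stochastic Process. Appl.* 118. arXiv:0712.3231.
- Elton, J. (1981). A law of large numbers for identically distributed martingale differences. *Ann. Probab.* 9.
- Giraitis, L., Robinson, P. M. and Surgailis, D. (2000). A model for long memory conditional heteroscedasticity. *Ann. Appl. Probab.* 10.
- Gomtsyan, M., Lévy-Leduc, C., Ouadah, S. and Sansonnet, L. (2020). Variable selection in sparse GLARMA models. arXiv:2007.08623.
- Granger, C. W. J. and Joyeux, R. (1980). An introduction to long-memory time series models and fractional differencing. *J. Time Series Anal.* 1.
- Grunwald, G. K., Hamza, K. and Hyndman, R. J. (1997). Some properties and generalizations of non-negative Bayesian time series models. *J. Roy. Statist. Soc. B* 59.
- Hosking, J. R. M. (1981). Fractional differencing. *Biometrika* 68.
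- Janus, P., Koopman, S. J. and Lucas, A. (2014). Long memory dynamics for multivariate dependence under heavy tails. *J. Empirical Finance* 29.
- Parke, W. R. (1999). What is fractional integration? *Rev. Econ. Statist.* 81.
- Quoreshi, A. M. M. S. (2014). A long-memory integer-valued time series model, INARFIMA, for financial application. *Quantitative Finance* 14.
- Sim, T., Douc, R. and Roueff, F. (2021). General-order observation-driven models: ergodicity and consistency of the maximum likelihood estimator. arXiv:2106.05201.
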